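# Tolerating Few Stragglers with Near-Optimal Redundancy: Information Super-sets for Reed–Muller Codes of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Ramkumar and Raviv compute polynomials of degree $d$ with perfect subset privacy, in the presence of $S$ stragglers, using $L$ workers. Here $L$ is the minimum size of an $S$-information super-set for the Reed–Muller code $RM_q(d,m)$. For $q=2$ and fixed $d,S$, their closed-form bound on $L$ is $(S+o(1))\lambda$, where $\lambda$ is the dimension of the code. We fix $q$ and $d\ge2$, take $m$ large, and allow $S\le cm/\log m$ for a constant $c>0$. We show that $L-\lambda$ lies between the optimal redundancies of *arbitrary* linear codes of distance $S+1$ in dimensions $\lambda$ and $\lambda+O(Sm^{d-1}\log m)$, with one extra worker allowed when $q=2$ and $S$ is odd. This determines $L$ exactly for $S=1,2$. For $q=2$ and fixed $S$ it gives $L=\lambda+\lfloor S/2\rfloor\log_2\lambda+O(1)$, attained by a randomized polynomial-time construction. The main tool is a realization theorem: every linear code of dimension $\lambda$ that contains the all-one word, has redundancy at most a small multiple of $m$, and has sufficiently spread parity checks is a punctured copy of $RM_q(d,m)$.

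**Index Terms:** Coded computing, perfect subset privacy, information super-sets, punctured Reed–Muller codes.

## I. Introduction

A user who hands data to a service provider faces two problems: the provider may learn about the data, and some of its workers may respond late. Coded computing usually treats the first problem by limiting collusion among workers [14]. Deng, Ramkumar and Raviv [6] instead regard the whole provider as untrusted, and protect the data by perfect subset privacy [11]. Their model was later extended to non-uniform data [13].

In the scheme of [6], each worker evaluates an unknown $m$-variate polynomial of degree at most $d$ at one point. The points must determine the polynomial even after any $S$ of them are lost. Such a multiset is an *$S$-information super-set* for $RM_q(d,m)$, and its minimum size $L(q,d,m,S)$ is the number of workers. Upper bounds on $L$ are derived recursively in [6], and sharper bounds and constructions are left as an open problem.

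The responses of the workers form a linear code of distance at least $S+1$, whose dimension $\lambda$ is that of $RM_q(d,m)$. Let $R_q(k,S)$ be the least redundancy of a linear code over $\mathbb F_q$ with dimension $k$ and distance at least $S+1$. Then $L\ge\lambda+R_q(\lambda,S)$. This bound ignores the requirement that the code be a punctured Reed–Muller code. We show that the requirement costs almost nothing. For fixed $q$ and $d\ge2$, large $m$, and $S\le cm/\log m$,

$$R_q(\lambda,S)\ \le\ L(q,d,m,S)-\lambda\ \le\ R_q\big(\lambda+O(Sm^{d-1}\log m),\,S\big)+\chi,$$

where $\chi=1$ if $q=2$ and $S$ is odd, and $\chi=0$ otherwise. Note that $\lambda=\Theta(m^d)$.

Choosing the points at random gives redundancy of Gilbert–Varshamov type, which for $q=2$ and fixed $S\ge2$ is at least about twice the optimum. We therefore choose the *code* first, for instance a shortened BCH code, and then find points that produce it. This is plausible because a parity-check matrix with $\rho$ rows imposes about $\rho\lambda$ equations on about $m\lambda$ unknown coordinates. The difficulty is to find a solution at which the polynomials span the entire prescribed code.

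Section II describes the model and summarizes the results. Section III bounds the bias of polynomials, and Section IV proves the realization theorem. Section V derives the bounds on the number of workers, and Section VI treats the binary case. Section VII gives the order of the redundancy for every $S\ge2$.

## II. Problem statement

### A. The computation model

We recall the scheme of [6]. The user has uniform data $\mathbf x\in\mathbb F_q^n$ and a uniform key $\mathbf k\in\mathbb F_q^m$. It uploads $\tilde{\mathbf x}=\mathbf x+\mathbf kG$, where $G$ generates an $[n,m]_q$ code of dual distance at least $r+1$. Any $r$ entries of $\mathbf x$ are then independent of $\tilde{\mathbf x}$ [6, Thm. 1].

The provider's admin gives $\tilde{\mathbf x}-\mathbf t_jG$ to worker $j\in[N]$. Later the user names a polynomial $f$ of degree at most $d$. Worker $j$ returns $g(\mathbf t_j)$, where $g(\mathbf t)=f(\tilde{\mathbf x}-\mathbf tG)$. The admin recovers $g$ from any $N-S$ responses and describes it with $\lambda$ symbols. The user computes $g(\mathbf k)=f(\mathbf x)$. This is called an $(n,q,r,d,S)$-scheme. By [6, Thm. 4], if $d<m(q-1)$ it can be implemented with $N=L(q,d,m,S)$ workers.

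### B. Information super-sets

Throughout, $q=p^\nu$ with $p$ prime, $d\ge2$ is fixed, and $m$ is sufficiently large. Unless stated otherwise, constants and the rates of $o(\cdot)$ terms depend only on $q$ and $d$, and logarithms are binary.

Let $\mathcal P$ be the space of functions $\mathbb F_q^m\to\mathbb F_q$ of degree at most $d$. It has a basis of reduced monomials, those in which every exponent is below $q$. Thus

$$\lambda\triangleq\dim\mathcal P=\binom md+O(m^{d-1}).$$

**Definition 1** ([6, Def. 4]). A multiset $\mathcal T=\{\mathbf t_1,\dots,\mathbf t_N\}\subseteq\mathbb F_q^m$ is an *$S$-information super-set* for $RM_q(d,m)$ if, after any $S$ of its elements are removed, the values at the remaining elements determine every $g\in\mathcal P$.

The definition in [6] also asks that $S$ be below the distance of $RM_q(d,m)$. We drop this condition, which matters only in Section VII.

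**Lemma 1.** $\mathcal T$ is an $S$-information super-set if and only if $\mathcal C_{\mathcal T}\triangleq\{(g(\mathbf t_j))_{j\in[N]}:g\in\mathcal P\}$ has dimension $\lambda$ and distance at least $S+1$. Hence $L(q,d,m,S)\ge\lambda+R_q(\lambda,S)$.

*Proof.* Both conditions say that every nonzero $g\in\mathcal P$ is nonzero at $S+1$ or more elements of $\mathcal T$. ∎

The code $\mathcal C_{\mathcal T}$ always contains the all-one word. For $d=1$, any code of dimension $m+1$ containing that word is of the form $\mathcal C_{\mathcal T}$, which is why we assume $d\ge2$. By shortening, $R_q(k,S)$ is non-decreasing in $k$. We use the Singleton, sphere-packing and Varshamov bounds, and Hamming and BCH codes, as in [10].

### C. Our contributions

Under the standing assumptions above, we prove the following.

- A large class of high-rate linear codes are punctured Reed–Muller codes (Theorem 1).
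- The two-sided bound of the introduction holds for $S\le cm/\log m$ (Theorem 2). For fixed $S$ with $\chi=0$, it gives $L=\lambda+R_q(\lambda,S)$ for all but $O(\log^2M)$ values of $m\le M$ (Corollary 2).
- There are exact formulas for $S=1$ and $S=2$ over every fixed field (Theorem 3).
- For $q=2$ and fixed $S$, the value of $L$ is determined up to an additive constant, and this size is attained efficiently (Corollary 3 and Theorem 4).

| Method | Restriction | Number of workers |
|---|---|---|
| Repetition [6] | none | $(S+1)\lambda$ |
| Lagrange coding [6], [14] | $q\ge N$ | $(\lambda-1)d+S+1$ |
| Recursion [6, Thm. 7] | $q=2$ | $S\lambda+O(m^{d-1})$ |
| Random points (Section VII) | none | $\lambda+S\log_q\lambda+O(1)$ |
| Corollary 3 (optimal up to $O(1)$) | $q=2$ | $\lambda+\lfloor S/2\rfloor\log\lambda+O(1)$ |

*Table I. Comparison for fixed $d\ge2$ and fixed $S$, as $m$ grows. Constants may depend on $S$.*

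**Remark 1.** Punctured Reed–Muller codes have been studied with other aims. Dvir and Shpilka [7] construct explicit sets of size $O(m^d)$ over prime fields that allow interpolation despite a constant fraction of errors. Guruswami, Jin and Xing [8] obtain large relative distance when $d\ll q$. The rank of evaluation at independent random points is studied by Abbe, Shpilka and Wigderson [1], and for quadratic forms by Cascudo et al. [5]. We know of no earlier result that realizes a prescribed high-rate code for $d\ge2$.

## III. The bias of low-degree polynomials

Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_p$ be the trace, and let $\psi(z)=\exp(2\pi i\operatorname{Tr}(z)/p)$. The *bias* of $f\in\mathcal P$ is $\beta(f)=\mathbb E_{\mathbf t}\,\psi(f(\mathbf t))$, with $\mathbf t$ uniform in $\mathbb F_q^m$. Under the identification $\mathbb F_q^m\cong\mathbb F_p^{m'}$, where $m'=\nu m$, the function $\operatorname{Tr}f$ has degree at most $d$ over $\mathbb F_p$.

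We use the footprint bound [15]. For a fixed monomial order, the number of common zeros of a family of polynomials over a finite field is at most the number of reduced monomials divisible by none of their leading monomials. In particular, a nonzero function of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of its domain. Apply this to $\operatorname{Tr}f(\mathbf t)-\operatorname{Tr}f(\mathbf t')$ in the identity

$$|\beta(f)|^2=\mathbb E_{\mathbf t,\mathbf t'}\cos\big(2\pi(\operatorname{Tr}f(\mathbf t)-\operatorname{Tr}f(\mathbf t'))/p\big).$$

We obtain a constant $\delta>0$ such that

$$|\beta(f)|\le1-2\delta\quad\text{whenever }\operatorname{Tr}f\text{ is not constant.}\tag{1}$$

### A. A moment bound

Moment bounds on the bias appear in Ben-Eliezer, Hod and Lovett [3] for $q=2$ and in Beame, Oveis Gharan and Yang [2] for odd primes. The proof below follows the approach of Bhrushundi et al. [4], which studies the span of random rank-one tensors. We include it because we need a version for every $q$.

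**Lemma 2.** Let $\ell\ge1$ and $\gamma=2^{-\ell}/\ell$. All forms in a $k$-dimensional space of $\ell$-linear forms on $(\mathbb F_p^{m'})^\ell$ vanish at a uniform point with probability at most $\exp(-\gamma k/m'^{\,\ell-1})$.

*Proof.* The space has $k$ distinct leading monomials. Each shares a variable with at most $\ell m'^{\,\ell-1}$ of them, itself included. Hence at least $k/(\ell m'^{\,\ell-1})$ of them are pairwise variable-disjoint. A uniform reduced monomial is divisible by each of these independently, with probability $(1-1/p)^\ell\ge2^{-\ell}$. Now apply the footprint bound. ∎

**Lemma 3.** There is an integer constant $K_0\ge1$ such that $b\triangleq K_0m^{d-1}$ satisfies $\sum_{f\in\mathcal P}|\beta(f)|^b\le2^b$.

*Proof.* Let $\Phi_f(\mathbf v_1,\dots,\mathbf v_d)$ be the iterated difference of $\operatorname{Tr}f$ in the directions $\mathbf v_1,\dots,\mathbf v_d$. It is a $d$-linear form over $\mathbb F_p$. For any such form, put

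$$\alpha(\Phi)=\Pr[\Phi(\mathbf v_1,\dots,\mathbf v_{d-1},\cdot)\equiv0].$$

Applying the Cauchy–Schwarz inequality $d$ times gives $|\beta(f)|^{2^d}\le\alpha(\Phi_f)$.

Let $i_1,\dots,i_d$ be distinct, and let $a$ be the coefficient of $t_{i_1}\cdots t_{i_d}$ in $f$. Then $\Phi_f(z\mathbf e_{i_1},\mathbf e_{i_2},\dots,\mathbf e_{i_d})=\operatorname{Tr}(za)$ for all $z\in\mathbb F_q$, so $\Phi_f$ determines $a$. Each form therefore arises from at most $q^{\lambda-\binom md}=q^{O(m^{d-1})}$ polynomials.

Put $\sigma=K_1m'^{\,d-1}$, with an integer $K_1$ to be chosen, and draw $\sigma$ independent uniform points of $(\mathbb F_p^{m'})^{d-1}$. Let $\kappa$ be the dimension of the space of $(d-1)$-linear forms that vanish at all of them. A $d$-linear form is an $m'$-tuple of $(d-1)$-linear forms, so

$$\sum_\Phi\alpha(\Phi)^\sigma=\mathbb E\,p^{m'\kappa}.$$

Reveal the points one at a time. The dimension of the vanishing space drops at most $m'^{\,d-1}$ times. If $\kappa\ge k\ge1$, there are thus at least $(K_1-1)m'^{\,d-1}$ steps at which the dimension is at least $k$ and does not drop. Lemma 2 with $\ell=d-1$, and a union bound over the set of these steps, give

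$$\Pr[\kappa\ge k]\le2^\sigma\exp\big(-\gamma(K_1-1)km'\big)\le2^\sigma(2p)^{-km'}$$

for a sufficiently large constant $K_1$. Hence $\mathbb E\,p^{m'\kappa}\le2^{\sigma+1}$, and $\sum_f|\beta(f)|^{2^d\sigma}\le2^{O(m^{d-1})}$. Since $|\beta(f)|\le1$, any sufficiently large $K_0$ works. ∎

### B. Generic subspaces

Define $\eta$ by $\eta^b=q^{-\lambda/5}$, so that $\eta=q^{-\Theta(m)}$. Let

$$\Gamma=\{af:\ a\in\mathbb F_q,\ f\in\mathcal P,\ |\beta(f)|\ge\eta\}.$$

This set contains the constants and is closed under scalar multiplication. By Lemma 3, $|\Gamma|\le q(2/\eta)^b=q^{\lambda/5+o(\lambda)}$. Hence $|\Gamma-\Gamma|\le q^{\lambda/2}$.

**Definition 2.** An $\mathbb F_q$-subspace $U\subseteq\mathcal P$ is *generic* if $U\cap(\Gamma-\Gamma)=\{0\}$.

At most $q^{(s-1/2)\lambda}$ subspaces of dimension $s$ are non-generic. Let $Z_U\subseteq\mathbb F_q^m$ be the set of common zeros of $U$, and let $\zeta(U)$ be its density. If $\dim U=s\le3$, then

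$$\zeta(U)=q^{-s}\sum_{g\in U}\beta(g),\qquad\text{and}\qquad\zeta(U)=q^{-s}(1+O(\eta))\ \text{ if }U\text{ is generic.}\tag{2}$$

**Lemma 4.** There is a constant $\theta\in(0,1/2)$ such that

$$\sum_U\zeta(U)^{(1-\theta)\lambda}\le2^{-\theta\lambda},$$

where $U$ ranges over the non-generic subspaces of dimension at most $3$.

*Proof.* Put $\varepsilon=2^{-d-1}$ and $\Gamma'=\{f:|\beta(f)|\ge\varepsilon q^{-3}\}$. Lemma 3 gives $|\Gamma'|=q^{o(\lambda)}$. For $U$ of dimension $s$, let $U_0$ be the span of $U\cap\Gamma'$, and let $s_0=\dim U_0$. By (2),

$$\zeta(U)\le q^{s_0-s}\big(\zeta(U_0)+\varepsilon\big).$$

If $s_0=0$, there are at most $q^{(s-1/2)\lambda}$ choices of $U$. Together they contribute at most $\big(q^{3\theta-1/2}(1+\varepsilon)\big)^\lambda$.

If $s_0\ge1$, then $\zeta(U_0)\le1-2\varepsilon$ by the footprint bound. There are at most $|\Gamma'|^{s_0}q^{(s-s_0)\lambda}$ choices of $U$. Together they contribute at most $q^{o(\lambda)}\big(q^{3\theta}(1-\varepsilon)^{1-\theta}\big)^\lambda$.

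At $\theta=0$ both bases are smaller than $1$. For small $\theta>0$ both are therefore smaller than $2^{-2\theta}$. Summing over $s$ and $s_0$ completes the proof. ∎

Let $U$ be generic of dimension $s\le3$, where $U=0$ is allowed. Let $\tilde U$ be the $(s+1)$-dimensional span of $U$ and the constants. Define

$$\varphi_U(f)=\mathbb E[\psi(f(\mathbf t))\mid\mathbf t\in Z_U],\qquad Y_U=\{f\in\mathcal P:\operatorname{Tr}(f-g)\text{ is constant for some }g\in U\}.$$

The set $Y_U$ is an additive group containing $\tilde U$, and it may be larger than $\tilde U$ when $q$ is not prime. The function $|\varphi_U|$ is constant on cosets of $Y_U$ and equals $1$ on $Y_U$.

**Lemma 5.** There is an integer constant $K$ such that, with $B\triangleq Km^{d-1}$, the following hold for every generic $U$ of dimension at most $3$.

(a) If $af\in Y_U$ for all $a\in\mathbb F_q$, then $f\in\tilde U$.

(b) $\sum_{f\in\mathcal P/Y_U}|\varphi_U(f)|^B\le1+2^{-b}$.

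*Proof.* (a) Choose $g_a\in U$ such that $\operatorname{Tr}(af-g_a)$ is constant. Then $af-g_a\in\Gamma$ for all $a$, and also $a(f-g_1)\in\Gamma$. Their difference $ag_1-g_a$ lies in $U\cap(\Gamma-\Gamma)$, so it is zero. Thus $\operatorname{Tr}(a(f-g_1))$ is constant for every $a$, which forces $f-g_1$ to be constant.

(b) From each nonzero coset of $Y_U$, choose an $f$ that maximizes $|\beta(f)|$. At most one element of $f+U$ lies in $\Gamma$. Hence $|\beta(f+g)|<\eta$ for all nonzero $g\in U$, and

$$|\varphi_U(f)|=\left|\frac{\sum_{g\in U}\beta(f+g)}{\sum_{g\in U}\beta(g)}\right|\le\frac{|\beta(f)|+q^3\eta}{1-q^3\eta}\le|\beta(f)|+4q^3\eta.$$

Since $f\notin Y_U$, the right side is at most $1-\delta$ by (1). For $B\ge6b$, the nonzero cosets therefore contribute at most

$$(1-\delta)^{B-6b}\,2^{6b}\sum_{f\in\mathcal P}\Big(|\beta(f)|^{6b}+(4q^3\eta)^{6b}\Big)\le(1-\delta)^{B-6b}\,2^{6b}(2^b+1).$$

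Here we used Lemma 3 and $q^\lambda(4q^3\eta)^{6b}=(4q^3)^{6b}q^{-\lambda/5}\le1$. The last bound is at most $2^{-b}$ when $K$ is large enough. ∎

## IV. Realizing a prescribed code

From now on $B=Km^{d-1}$ is as in Lemma 5. Fix a constant $c_0\in(0,1]$ such that $\nu c_0mB\le\theta\lambda$ for large $m$.

**Definition 3.** A matrix $H\in\mathbb F_q^{\rho\times N}$ is *spread* if it has $B$ pairwise disjoint sets of columns, each of which is a basis of $\mathbb F_q^\rho$ over the prime field $\mathbb F_p$.

**Theorem 1.** Let $m$ be sufficiently large, $1\le\rho\le c_0m$, $k\in\{\lambda,\lambda+1\}$, and $N=k+\rho$. Let $H\in\mathbb F_q^{\rho\times N}$ be a spread matrix whose columns sum to zero. Then there are points $\mathbf t_1,\dots,\mathbf t_N$ for which $\mathcal C_{\mathcal T}$ is a $\lambda$-dimensional subcode of $\ker H$. In particular, if $k=\lambda$ then $\mathcal C_{\mathcal T}=\ker H$.

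The proof estimates the probability of a rare event by Fourier analysis, in the spirit of Kuperberg, Lovett and Peled [9]. It then controls a corank through its moments, as is done for random matrices [16]. In our case these moments must be computed conditionally on the rare event.

*Proof.* Let $\mathbf h_1,\dots,\mathbf h_N$ be the columns of $H$. Let $I_1,\dots,I_B$ index the disjoint bases, and let $J$ be their union. Then $|J|=\nu\rho B\le\theta\lambda$.

Draw $\mathbf t_1,\dots,\mathbf t_N$ independently and uniformly, and let $\mathcal E$ be the event $\mathcal C_{\mathcal T}\subseteq\ker H$. Let $\mathcal K$ be the space of all $g\in\mathcal P$ that vanish at every $\mathbf t_j$. We shall prove that $\Pr[\mathcal E]>0$ and

$$\Pr[\mathcal K=0\mid\mathcal E]\ge2/7-o(1).\tag{3}$$

For $F=(f_1,\dots,f_\rho)\in\mathcal P^\rho$ and $\mathbf u\in\mathbb F_q^\rho$, write $\mathbf u\cdot F=\sum_iu_if_i$. The event $\mathcal E$ says that the linear functional $F\mapsto\sum_j(\mathbf h_j\cdot F)(\mathbf t_j)$ is zero. Hence

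$$\mathbf 1_{\mathcal E}=q^{-\rho\lambda}\sum_{F\in\mathcal P^\rho}\prod_{j=1}^N\psi\big((\mathbf h_j\cdot F)(\mathbf t_j)\big).\tag{4}$$

*Step 1: A Fourier estimate.* Let $U$ be generic of dimension $s\le3$. For $i\in[B]$, consider the additive map

$$\mathcal P^\rho\to(\mathcal P/Y_U)^{I_i},\qquad F\mapsto(\mathbf h_j\cdot F+Y_U)_{j\in I_i}.$$

If $F$ is in its kernel, then $\mathbf u\cdot F\in Y_U$ for all $\mathbf u\in\mathbb F_q^\rho$, because the columns in $I_i$ generate $\mathbb F_q^\rho$ additively. By Lemma 5(a), the kernel is exactly $\tilde U^\rho$, which has size $q^{(s+1)\rho}$. Hölder's inequality and Lemma 5(b) now give

$$\begin{aligned}\sum_F\prod_{j\in J}|\varphi_U(\mathbf h_j\cdot F)|&\le\prod_{i=1}^B\Big(\sum_F\prod_{j\in I_i}|\varphi_U(\mathbf h_j\cdot F)|^B\Big)^{1/B}\\&\le q^{(s+1)\rho}(1+2^{-b})^{\nu\rho}=(1+o(1))\,q^{(s+1)\rho}.\end{aligned}\tag{5}$$

Each $F\in\tilde U^\rho$ contributes exactly $1$ to the left side. All other $F$ together thus contribute $o(q^{(s+1)\rho})$.

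*Step 2: Generic subspaces.* Conditioned on $U\subseteq\mathcal K$, the points are independent and uniform in $Z_U$. By (4),

$$\Pr[\mathcal E\mid U\subseteq\mathcal K]=q^{-\rho\lambda}\sum_F\prod_{j=1}^N\varphi_U(\mathbf h_j\cdot F).$$

An element of $\tilde U^\rho$ equals a constant vector $\mathbf u$ on $Z_U$, so its term is $\psi(\mathbf u\cdot\sum_j\mathbf h_j)=1$. The remaining terms are bounded by Step 1, since $|\varphi_U|\le1$. Therefore

$$\Pr[\mathcal E\mid U\subseteq\mathcal K]=(1+o(1))\,q^{(s+1)\rho-\rho\lambda}.$$

The case $U=0$ reads

$$\Pr[\mathcal E]=(1+o(1))\,q^{-\rho(\lambda-1)}.\tag{6}$$

Since $N\eta=o(1)$, (2) gives $\Pr[U\subseteq\mathcal K]=(1+o(1))q^{-sN}$. By Bayes' rule, uniformly over generic $U$,

$$\Pr[U\subseteq\mathcal K\mid\mathcal E]=(1+o(1))\,q^{-sk}.\tag{7}$$

*Step 3: Non-generic subspaces.* Fix the points $\mathbf t_j$ with $j\notin J$ arbitrarily, and average (4) over the others. By (5) with $U=0$, and by (6), the conditional probability of $\mathcal E$ is at most $2\Pr[\mathcal E]$. Consequently every subspace $U$ satisfies

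$$\Pr[U\subseteq\mathcal K\mid\mathcal E]\le\Pr[\mathbf t_j\in Z_U\text{ for all }j\notin J\mid\mathcal E]\le2\zeta(U)^{N-|J|}\le2\zeta(U)^{(1-\theta)\lambda}.$$

By Lemma 4, the sum over all non-generic $U$ of dimension at most $3$ is $o(1)$.

*Step 4: Inclusion–exclusion.* Let $X_s$ count the $s$-dimensional subspaces of $\mathcal K$, and put $y=q^{\lambda-k}$. There are $(1+o(1))q^{s\lambda}/|GL_s(\mathbb F_q)|$ generic subspaces of dimension $s\le3$. Hence (7) and Step 3 give

$$\mathbb E[X_s\mid\mathcal E]=\frac{y^s}{q^{\binom s2}\prod_{i=1}^s(q^i-1)}+o(1).$$

If $\dim\mathcal K=\kappa\ge1$, the $q$-Pascal identity for Gaussian binomial coefficients gives

$$1-X_1+qX_2-q^3X_3=-q^6\begin{bmatrix}\kappa-1\\3\end{bmatrix}_q\le0.$$

If $\mathcal K=0$, the left side equals $1$. Taking conditional expectations,

$$\Pr[\mathcal K=0\mid\mathcal E]\ge1-\frac y{q-1}+\frac{y^2}{(q-1)(q^2-1)}-\frac{y^3}{(q-1)(q^2-1)(q^3-1)}-o(1).$$

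The main term is $2/7$ when $q=2$ and $y=1$, and at least $1/2$ otherwise. This proves (3). Any outcome in $\mathcal E$ with $\mathcal K=0$ is as required. Finally, $H$ has rank $\rho$, so $\dim\ker H=k$. ∎

**Remark 2.** Typical codes cannot be realized at redundancy $\rho=2m$. At least $q^{2m(\lambda-1)}$ codes of length $\lambda+2m$ and dimension $\lambda$ contain the all-one word, but there are only $q^{m(\lambda+2m)}$ choices of points.

## V. Minimizing the number of workers

An optimal code need not contain the all-one word, and its parity-check matrix need not be spread. We first enforce both properties at a small cost in dimension. We then apply Theorem 1.

### A. Preparing a parity-check matrix

Put $B'=(\nu+2)B$.

**Lemma 6.** Let $q>2$ and $\rho\le B$. Suppose that the columns of $H\in\mathbb F_q^{\rho\times N}$ contain $B'$ disjoint $\mathbb F_q$-bases of $\mathbb F_q^\rho$. Then the columns can be multiplied by nonzero scalars so that $H$ becomes spread and its columns sum to zero.

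*Proof.* Divide $\nu B$ of the bases into $B$ groups of $\nu$. Within a group, multiply the $i$-th basis by the $i$-th element of a fixed $\mathbb F_p$-basis of $\mathbb F_q$. Each group becomes an $\mathbb F_p$-basis of $\mathbb F_q^\rho$.

Multiply each column of the other $2B$ bases by an independent uniform nonzero scalar. For $\mathbf u\ne0$, each of these bases contains a column $\mathbf h$ with $\mathbf u\cdot\mathbf h\ne0$. That column contributes a factor $-1/(q-1)$ to the Fourier coefficient of the column sum at $\mathbf u$. So the sum is zero with probability at least

$$q^{-\rho}\big(1-q^\rho(q-1)^{-2B}\big).$$

This is positive because $(q-1)^2>q$ and $B\ge\rho$. ∎

We use Edmonds' base-packing theorem [17]: a finite family $X$ of vectors contains $B'$ disjoint bases of its span if and only if $|X\setminus Y|\ge B'(\operatorname{rk}X-\operatorname{rk}Y)$ for all $Y\subseteq X$.

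**Lemma 7.** Let $S\ge1$, $\rho\le B$, and $B'(\rho+1)\le\lambda$. Suppose that a linear code has redundancy $\rho$, distance at least $S+1$, and dimension at least $\lambda+(B'+1)(\rho+1)$. Then there is a spread matrix $H\in\mathbb F_q^{\rho'\times N}$, with $1\le\rho'\le\rho$, whose columns sum to zero and whose kernel has distance at least $S+1$. Moreover, one of the following holds:

1. $N=\lambda+\rho'$.
2. $q=2$, $N=\lambda+\rho'+1$, and every word of $\ker H$ has even weight.

*Proof.* Let $\mathbf v_1,\dots,\mathbf v_{N_0}\in\mathbb F_q^\rho$ be the columns of a parity-check matrix. Any $S$ of them are independent, and this is preserved by deleting or scaling columns. Put $\mathbf w_j=\mathbf v_j$ if $q>2$, and $\mathbf w_j=(\mathbf v_j,1)$ if $q=2$.

Choose $X\subseteq[N_0]$ to maximize $|X|-B'\operatorname{rk}\{\mathbf w_j:j\in X\}$. Comparison with $[N_0]$ gives

$$|X|\ge N_0-B'(\rho+1)\ge\lambda+2\rho+1.$$

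Comparison with the subsets of $X$ gives Edmonds' condition. Thus $X$ contains $B'$ disjoint bases of $W\triangleq\operatorname{span}\{\mathbf w_j:j\in X\}$, and they occupy at most $\lambda$ indices. Identify the span of $\{\mathbf v_j:j\in X\}$ with $\mathbb F_q^{\rho'}$.

If $q>2$, keep any $\lambda+\rho'$ indices of $X$ that include these bases, and apply Lemma 6.

Now let $q=2$. If $\dim W=\rho'+1$, put $N=\lambda+\rho'$. Otherwise $\dim W=\rho'$, and we let $N$ be the even member of $\{\lambda+\rho',\lambda+\rho'+1\}$. In this second case the all-one vector lies in the row space of $(\mathbf v_j)_{j\in X}$, so all kernel words have even weight. In both cases $\mathbf w^*\triangleq(\mathbf 0,N\bmod2)$ lies in $W$.

Let $W_0$ consist of the vectors of $W$ with last coordinate zero. Then $\dim W_0\le\rho\le B$, and the pairwise differences within each of our bases span $W_0$. Reserve $B$ bases. From each of $\dim W_0$ other bases, choose a pair of vectors so that the differences of the pairs form a basis of $W_0$.

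Select the reserved bases, one index from each pair, and enough indices of $X$ outside the pairs to reach $N$ indices. This is possible because $|X|-\dim W_0\ge N$. The sum of the selected $\mathbf w_j$ differs from $\mathbf w^*$ by an element of $W_0$. Exchanging indices within suitable pairs makes the sum equal to $\mathbf w^*$. The selected $\mathbf v_j$ then sum to zero. Each reserved basis projects onto a spanning set of $\mathbb F_2^{\rho'}$, so the resulting matrix is spread. ∎

### B. The main bound

Recall that $\chi=1$ if $q=2$ and $S$ is odd, and $\chi=0$ otherwise.

**Theorem 2.** For every prime power $q$ and every $d\ge2$ there are constants $c,C>0$ such that the following holds for all sufficiently large $m$. If $1\le S\le cm/\log m$ and $\Delta\triangleq\lceil CSm^{d-1}\log m\rceil$, then $\Delta\le\lambda$ and

$$R_q(\lambda,S)\ \le\ L(q,d,m,S)-\lambda\ \le\ R_q(\lambda+\Delta,S)+\chi.$$

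*Proof.* The lower bound is Lemma 1.

For $S\le m/\log m$, the Varshamov bound gives a code of length $3\lambda$, distance at least $S+1$, and redundancy at most $\lceil S\log_q(3q\lambda)\rceil\le\lambda$. Hence $R_q(2\lambda,S)\le C_0S\log m$ for a constant $C_0$. Choose $C$ so that $\Delta\ge(B'+1)(C_0S\log m+1)$. Then choose $c\le1$ so that $\Delta\le\lambda$ and $C_0c\le c_0$.

Take a code of dimension $\lambda+\Delta$ and distance at least $S+1$ with redundancy $\rho=R_q(\lambda+\Delta,S)$. We have $\rho\le c_0m\le B$ and $(B'+1)(\rho+1)\le\Delta\le\lambda$, so Lemma 7 applies. Apply Theorem 1 to the matrix it provides. By Lemma 1, we obtain an $S$-information super-set of size $N$.

In case 1 of Lemma 7, $N\le\lambda+\rho$. In case 2, $q=2$ and $N\le\lambda+\rho+1$, which suffices for odd $S$. If $S$ is even in case 2, then $\mathcal C_{\mathcal T}$ has only even weights, so its distance is at least $S+2$. We may therefore delete one point. ∎

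Together with [6, Thm. 4], this gives the improved scheme.

**Corollary 1.** Under the hypotheses of Theorem 2, suppose that an $[n,m]_q$ code of dual distance at least $r+1$ exists. Then there is an $(n,q,r,d,S)$-scheme with key length $m$, download cost $\lambda$, and at most $\lambda+R_q(\lambda+\Delta,S)+\chi$ workers.

The function $R_q(\cdot,S)$ increases rarely, so the two redundancies in Theorem 2 usually coincide.

**Corollary 2.** Fix $q$, $d\ge2$ and $S\ge1$. For all but $O(\log^2M)$ values of $m\le M$,

$$\lambda+R_q(\lambda,S)\le L(q,d,m,S)\le\lambda+R_q(\lambda,S)+\chi.$$

The implied constant may depend on $S$.

*Proof.* Write $\lambda_m,\Delta_m$ to show the dependence on $m$. Call $j$ a *jump* if $R_q(j,S)<R_q(j+1,S)$. There are $O(\log M)$ jumps below $2\lambda_M$. If the claim fails for a large $m$, then $[\lambda_m,\lambda_m+\Delta_m)$ contains a jump. If the intervals for $m_1<m_2$ contain the same jump, then

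$$(m_2-m_1)\binom{m_1}{d-1}\le\lambda_{m_2}-\lambda_{m_1}<\Delta_{m_1}.$$

Thus $m_2-m_1=O(\log M)$, and each jump accounts for $O(\log M)$ values of $m$. ∎

### C. One and two stragglers

The cases $S=1,2$ are studied in [6] for $d=1$. For $d\ge2$ we can determine them for every large $m$.

**Theorem 3.** Fix $q$ and $d\ge2$, and let $m$ be sufficiently large.

(i) $L(q,d,m,1)=\lambda+1$, unless $q=2$ and $\lambda$ is even, in which case $L(q,d,m,1)=\lambda+2$.

(ii) Let $\rho$ be the least positive integer for which $u\triangleq\frac{q^\rho-1}{q-1}-\lambda-\rho$ is nonnegative. Then $L(q,d,m,2)=\lambda+\rho$, unless $q=2$ and $u\in\{1,2\}$, in which case $L(q,d,m,2)=\lambda+\rho+1$.

*Proof.* (i) Since $R_q(k,1)=1$, Theorem 2 settles $q>2$ and gives $L\in\{\lambda+1,\lambda+2\}$ for $q=2$. The only binary $[\lambda+1,\lambda,2]$ code is the even-weight code. If $\lambda$ is even, this code does not contain the all-one word. If $\lambda$ is odd, Theorem 1 realizes it.

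(ii) A code has distance at least $3$ exactly when its parity-check columns represent distinct projective points. Hence $R_q(\lambda,2)=\rho$. If $u\ge\Delta$, then also $R_q(\lambda+\Delta,2)=\rho$, and Theorem 2 completes the proof.

Assume that $u<\Delta=o(\lambda)$. Then $R_q(\lambda+\Delta,2)\le\rho+1$, so $L\le\lambda+\rho+1$. Delete $u$ columns from the parity-check matrix of the Hamming code of redundancy $\rho$. Every hyperplane misses at least $q^{\rho-1}-u\ge\lambda/2-\Delta$ of the remaining columns. Since $B'\rho=o(\lambda)$, we can greedily choose $B'$ disjoint bases among them. For $q>2$, Lemma 6 and Theorem 1 now give $L=\lambda+\rho$.

For $q=2$, all nonzero vectors of $\mathbb F_2^\rho$ sum to zero. The remaining columns therefore sum to zero exactly when the deleted ones do. This holds for $u=0$.

It can also be arranged for $3\le u<\Delta$. Take $u-3$ distinct nonzero vectors, with sum $\mathbf z$, and add $\mathbf v$, $\mathbf v'$ and $\mathbf v+\mathbf v'+\mathbf z$ for independent uniform $\mathbf v,\mathbf v'$. All $u$ vectors are distinct and nonzero with probability $1-O(u/2^\rho)>0$. Theorem 1 again gives $L=\lambda+\rho$.

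If $u\in\{1,2\}$, the parity-check matrix of any binary $[\lambda+\rho,\lambda,\ge3]$ code omits exactly $u$ nonzero vectors, and their sum is nonzero. No such code contains the all-one word, so $L>\lambda+\rho$. ∎

Part (i) shows that the term $\chi$ in Theorem 2 cannot be removed.

## VI. Information super-sets for binary Reed–Muller codes

### A. The optimal redundancy

**Corollary 3.** Fix $d\ge2$. Let $m$ be sufficiently large, $2\le S\le cm/\log m$, and $\tau=\lfloor S/2\rfloor$. Then

$$\tau(\log\lambda-\log\tau)\ \le\ L(2,d,m,S)-\lambda\ \le\ \tau(\log\lambda+3)+2.$$

*Proof.* The sphere-packing bound gives $2^{L-\lambda}\ge\binom L\tau\ge(\lambda/\tau)^\tau$.

For the upper bound, put $\mu=\lceil\log(3\lambda+1)\rceil\le\log\lambda+3$. The BCH code of length $2^\mu-1$ and designed distance $2\tau+1$ has redundancy at most $\tau\mu\le\lambda$, so its dimension is at least $2\lambda$. Append a parity bit if $S$ is odd. This gives $R_2(2\lambda,S)\le\tau\mu+\chi$, and Theorem 2 applies. ∎

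**Remark 3.** The lower bound holds beyond super-set schemes. Keep the encoding $\tilde{\mathbf x}=\mathbf x+\mathbf kG$, and let each worker return one bit, computed in any way. Assume that decoding is deterministic and error-free, and that the admin and the user process the responses without reference to $f$.

Fix $\tilde{\mathbf x}$. Since $G$ has rank $m$, every $g\in\mathcal P$ arises from some $f$. Response vectors arising from distinct $g$ must differ in more than $S$ places, since otherwise some key and some straggler pattern cause an error. The sphere-packing bound then gives $N\ge\lambda+\tau(\log\lambda-\log\tau)$.

### B. An efficient construction

Rejection sampling from the event $\mathcal E$ is too slow, by (6). Over $\mathbb F_2$ it can be replaced by linear algebra.

**Theorem 4.** Let $q=2$, and let $H$ satisfy the hypotheses of Theorem 1. Given $H$, points as in Theorem 1 can be found by a Las Vegas algorithm in expected time polynomial in $m$.

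*Proof.* Let $\mathbf y_i\in\mathbb F_2^N$ list the $i$-th coordinates of the points. The event $\mathcal E$ says that the entrywise product $\prod_{i\in I}\mathbf y_i$ lies in $\ker H$ for every $I\subseteq[m]$ with $|I|\le d$. For $I=\emptyset$ this holds by hypothesis.

Given $\mathbf y_1,\dots,\mathbf y_{i-1}$, the conditions with $\max I=i$ are homogeneous linear equations in $\mathbf y_i$. For $i=1,\dots,m$ in turn, choose $\mathbf y_i$ uniformly among their solutions.

The output always lies in $\mathcal E$. There are $\rho(\lambda-1)$ equations in total, so each output has probability at most $2^{-mN+\rho(\lambda-1)}$. By (3) and (6), the number of outcomes in $\mathcal E$ with $\mathcal K\ne0$ is at most

$$(5/7+o(1))\,2^{mN-\rho(\lambda-1)}.$$

Hence $\mathcal K=0$ with probability at least $2/7-o(1)$. We test this by a rank computation and repeat on failure. ∎

The proof of Lemma 7 is also algorithmic for $q=2$. The set $X$ is found by submodular minimization and the bases by matroid partition, both in polynomial time [12]. Starting from the BCH code, and decreasing $c$ if necessary, we attain the upper bound of Corollary 3 in expected polynomial time.

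## VII. Arbitrarily many stragglers

Beyond the range of Theorem 2, the standard random-puncturing argument, combined with Lemma 4, still gives the order of the redundancy.

**Theorem 5.** Fix $q$ and $d\ge2$. For sufficiently large $m$, uniformly over all $S\ge2$,

$$L(q,d,m,S)-\lambda=\Theta\big(S\log(2+\lambda/S)\big).$$

*Proof.* The lower bound follows from Lemma 1 and the Singleton and sphere-packing bounds.

Let $V(N,S)$ be the size of a Hamming ball of radius $S$ in $\mathbb F_q^N$. First suppose that $S\le c_1\lambda$, and put

$$N=\lambda+\lceil\log_q(2V(2\lambda,S))\rceil.$$

Choose the constant $c_1\in(0,\theta]$ small enough that $N\le2\lambda$ and $V(2\lambda,S)\le2^{\theta\lambda/2}$. Draw $N$ independent uniform points.

If $g$ spans a generic line, then by (2) its evaluation vector has weight at most $S$ with probability $(1+o(1))q^{-N}V(N,S)$. The sum over these $g$ is at most $1/2+o(1)$. For a non-generic line $U$, the corresponding probability is at most $\binom NS\zeta(U)^{N-S}$. By Lemma 4, the sum over these lines is at most $2^{-\theta\lambda/2}$. Hence $L\le N=\lambda+O(S\log(2+\lambda/S))$.

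For $S>c_1\lambda$, repeat a $\lfloor c_1\lambda\rfloor$-information super-set of size at most $2\lambda$ a total of $\lceil(S+1)/(\lfloor c_1\lambda\rfloor+1)\rceil$ times. Distances add, so $L=O(S)$. ∎

## VIII. Conclusion

For a fixed field, a fixed degree $d\ge2$, large $m$, and at most $cm/\log m$ stragglers, the number of workers in the scheme of [6] is governed by the classical function $R_q$. Any improved construction of linear codes in this range yields a corresponding super-set.

The results are asymptotic, and we have not optimized the threshold on $m$. We therefore make no claim about the small parameters tabulated in [6]. It remains open to remove the exceptional values of $m$ in Corollary 2, to make the construction efficient for $q>2$, and to find the leading constant in Theorem 5 for larger $S$.

## References

[1] E. Abbe, A. Shpilka, and A. Wigderson, "Reed–Muller codes for random erasures and errors," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

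[2] P. Beame, S. Oveis Gharan, and X. Yang, "On the bias of Reed–Muller codes over odd prime fields," arXiv:1806.06973.

[3] I. Ben-Eliezer, R. Hod, and S. Lovett, "Random low-degree polynomials are hard to approximate," *Comput. Complexity*, vol. 21, 2012.

[4] A. Bhrushundi, P. Harsha, P. Hatami, S. Kopparty, and M. Kumar, "On multilinear forms: Bias, correlation, and tensor rank," arXiv:1804.09124.

[5] I. Cascudo, R. Cramer, D. Mirandola, and G. Zémor, "Squares of random linear codes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] Z. Deng, V. Ramkumar, and N. Raviv, "Perfect subset privacy in polynomial computation via Reed–Muller information super-sets," arXiv:2405.05567.

[7] Z. Dvir and A. Shpilka, "Noisy interpolating sets for low-degree polynomials," *Theory of Computing*, vol. 7, 2011.

[8] V. Guruswami, L. Jin, and C. Xing, "Efficiently list-decodable punctured Reed–Muller codes," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

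[9] G. Kuperberg, S. Lovett, and R. Peled, "Probabilistic existence of regular combinatorial structures," *Geom. Funct. Anal.*, vol. 27, 2017.

[10] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[11] N. Raviv and Z. Goldfeld, "Perfect subset privacy for data sharing and learning," in *Proc. IEEE ISIT*, 2022.

[12] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[13] S. Tarnopolsky, Z. Deng, V. Ramkumar, N. Raviv, and A. Cohen, "Individual confidential computing of polynomials over non-uniform information," arXiv:2501.15645.

[14] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," in *Proc. AISTATS*, 2019.

[15] O. Geil and T. Høholdt, "Footprints or generalized Bezout's theorem," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

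[16] M. M. Wood, "Random integral matrices and the Cohen–Lenstra heuristics," *Amer. J. Math.*, vol. 141, 2019.

[17] J. Edmonds, "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.
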